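\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{mathtools,amsthm,amssymb,algorithm,cite}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks
\begin{document}

\title{\textsc{FedMargin}: The Minimax Price of Risk Aversion\\ in Agnostic Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk-averse federated learning (FL) protects rarely available clients by minimizing a mixture of the mean loss and its Conditional Value-at-Risk (CVaR). For CVaR level $\alpha$ and mixing weight $\gamma$, Rahimi and Kalogerias proved that their method \textsc{FedeRage} has error $\mathcal{O}(\kappa/\sqrt{T})$ after $T$ rounds under an unknown participation law, where $\kappa=1-\gamma+\gamma/\alpha$. Under the same assumptions, we determine the minimax rate in the risk parameters, the number of rounds, the number $H$ of local steps, the cohort size $M$, and a dispersion parameter $\lambda\in[0,1]$ of the participation law. For $H,T\ge1/\alpha$ the rate is
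$\sqrt{\chi}/T+\sqrt{\chi\lambda/T}+\kappa/\sqrt{HT}$, where $\chi=1+\gamma^2(1/\alpha-1)\le\kappa$.
It is attained by \textsc{FedMargin}, an accelerated method that sees only plain averages of client messages and needs no information about participation. A lower bound for all randomized algorithms matches it up to a universal constant, except for a factor of at most $\sqrt{1+\log M}$ in one term when $\alpha H<\log M$. The main idea is to raise the CVaR threshold by a margin, which cancels the large second moments produced by tail samples. The same idea improves the rate of \textsc{FedeRage} itself to $\sqrt{\chi/T}+\kappa/\sqrt{HT}$, and to $\sqrt{\chi/T}$ for Lipschitz losses. Both rates are optimal for the worst participation law.
\end{abstract}

\begin{IEEEkeywords}
Federated learning, conditional value-at-risk, partial participation, nonsmooth convex optimization, acceleration, minimax lower bounds.
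\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} federated learning (FL), a server trains one model on data that remain with $N$ clients~\cite{FedAvg}. A round consists of a broadcast, $H$ local stochastic steps, and an average of whichever updates reach the server. Two kinds of heterogeneity complicate this procedure: clients hold different data, and they reach the server with different, unknown frequencies. Plain averaging therefore neglects data held by rarely available clients.

Rahimi and Kalogerias~\cite{FedeRage} address both with \textsc{FedeRage}, which applies federated averaging to a mean--CVaR objective under a \emph{Random Access Model} (RAM) of participation. For convex losses whose subgradients have bounded second moment, their main theorem~\cite[Thm.~2]{FedeRage} bounds the error by
\begin{equation}\label{eq:old}
\mathcal{O}\big(\kappa/\sqrt{T}\big),\qquad \kappa:=1-\gamma+\gamma/\alpha .
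\end{equation}
They interpret $\kappa$ as an upper bound on the price of risk aversion. The bound gains nothing from more local steps or larger cohorts, and it comes without a lower bound.

This paper determines the actual price. Let $M$ be the cohort size and let $\lambda\in[0,1]$ be the dispersion of the participation law, defined in Section~\ref{sec:ram}. The dispersion is $0$ under full participation and $\mathcal{O}(1/M)$ for negatively correlated cohorts. Define
\begin{equation}\label{eq:rate}
r(a):=\frac1{\sqrt a}\left(\frac1T+\frac1{\sqrt{T(1+aH)}}+\sqrt{\frac\lambda T}+\frac1{\sqrt{aMHT}}\right),
\qquad
\boxed{\mathcal{E}:=(1-\gamma)\,r(1)+\gamma\,r(\alpha).}
\end{equation}
We show that $\mathcal{E}$ is the minimax rate once $\alpha T\ge\max\{\lambda,1/(MH)\}$, up to a factor of at most $\sqrt{1+\log M}$ in the second term of $r(\alpha)$. One always has $\mathcal{E}\le4\kappa/\sqrt T$. For $H\ge1/\alpha$,
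\begin{equation}\label{eq:simple}
\mathcal{E}\asymp\frac{\sqrt\chi}{T}+\sqrt{\frac{\chi\lambda}{T}}+\frac{\kappa}{\sqrt{HT}},
\qquad \chi:=1+\gamma^2\Big(\frac1\alpha-1\Big)\le\kappa .
\end{equation}

\subsection{Prior Work}

\noindent\emph{Risk-averse FL.} The RAM and a CVaR objective for it were introduced in~\cite{RAM}. Agnostic averaging was analyzed in~\cite{Agnostic}, and \eqref{eq:old} is the best guarantee we know for the risk-averse problem. Other federated CVaR methods~\cite{Pillutla,GuoYang} measure risk across clients or groups. Lan and Zhang~\cite{LanZhang} obtain optimal communication complexities for client-level risk measures, including a $1/T$ rate for structured nonsmooth losses. Their method uses full participation, exact local oracles, and a server that knows the ambiguity set and reweights individual clients. The RAM provides none of these.

\noindent\emph{Centralized CVaR optimization.} For bounded losses that are Lipschitz for every sample, Levy \emph{et al.}~\cite{Levy} give a multilevel Monte Carlo method with complexity $\alpha^{-1}\epsilon^{-2}$ up to logarithms, and a lower bound of that order. Their bound for the plain subgradient method on the variational form of CVaR is $\alpha^{-2}\epsilon^{-2}$. The second-moment assumption of~\cite{FedeRage} is weaker than their Lipschitz assumption, and we show that it leads to a different rate. A relative of our margin argument is the observation of Gibbs and Cand\`es~\cite{GibbsCandes} that an online quantile recursion controls its own exceedance frequency.

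\noindent\emph{Risk-neutral distributed optimization.} With full participation, nonsmooth problems admit error $1/T$ in the number of rounds, given enough local work~\cite{Scaman,LanLeeZhou}. Our method uses standard components: client-side Moreau envelopes~\cite{pFedMe}, their combination with acceleration~\cite{Graph}, accelerated stochastic approximation~\cite{Lan}, inexact oracles~\cite{Devolder}, weighted dual averaging~\cite{Nesterov,Bach}, and AdaGrad steps that adapt to the noise~\cite{Rodomanov}. Applying these tools with the second-moment bound of the mean--CVaR subgradient multiplies every term by $\kappa$. The new step is the cancellation that avoids this loss. Our lower bound embeds variants of the hard functions of~\cite{Nemirovski,Arjevani} in the tail of the loss. It uses random rotations as in~\cite{Graph} and rarely informative samples as in~\cite{Intermittent}, where a logarithmic gap in $M$ also appears.

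\noindent\emph{A note on terminology.} As in~\cite{FedeRage}, a method is \emph{agnostic} if it makes no use of the participation law. We require this of the tuning too, so no parameter may depend on $\lambda$ or $M$.

\subsection{Motivation for \textsc{FedMargin}}

The proof of \eqref{eq:old} bounds the risk weight of every sample by its largest value $\kappa$. If only a fraction $\alpha$ of the samples received that weight, its second moment would be $\chi$ instead of $\kappa^2$. The difficulty is that the threshold is not optimal along the trajectory, and an individual client may lie entirely in the tail. We avoid estimating the tail fraction altogether. The excess second moment is a \emph{linear} function of the threshold component of the subgradient, so translating the threshold cancels it.

\noindent\textbf{\textit{Contributions---}}We prove three results.
\begin{itemize}
\item \emph{A sharp rate for \textsc{FedeRage}.} With a translated threshold interval, \textsc{FedeRage} has error $\mathcal{O}(\sqrt{\chi/T}+\kappa/\sqrt{HT})$. The second term is absent for Lipschitz losses (Theorem~\ref{thm:plain}).
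\item \emph{An optimal agnostic method.} \textsc{FedMargin} has error $\mathcal{O}(\mathcal{E})$ under every RAM law, of fixed or variable size, once $\alpha T\ge\lambda$. Its messages have the same size as those of \textsc{FedeRage} (Theorem~\ref{thm:main}).
\item \emph{A lower bound.} Each term of $\mathcal{E}$ is necessary, up to the logarithm noted above, even with unlimited messages and client memory (Theorem~\ref{thm:lower}).
\end{itemize}

\noindent\textbf{Paper organization.} Section~\ref{sec:problem} fixes the model and Section~\ref{sec:approach} describes the methods. Sections~\ref{sec:conv} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:concl} lists what remains open.

\section{Problem Definition}\label{sec:problem}

\subsection{The RAM and Its Dispersion}\label{sec:ram}

In round $t$, a nonempty cohort $S^t\subseteq[N]$ is drawn from an unknown law $\mathcal{R}$, independently of the past and of all samples. For $S\sim\mathcal{R}$, put $\omega_i:=\mathbf{1}\{i\in S\}/|S|$ and $p_i:=\E\omega_i$. These are the weights of~\cite{FedeRage}. The \emph{cohort size} is the harmonic mean $M:=1/\E[1/|S|]$. The \emph{dispersion} is the least $\lambda\ge0$ such that
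\begin{equation}\label{eq:lambda}
\operatorname{Var}\Big(\sum_i\omega_ix_i\Big)\le\lambda\sum_ip_ix_i^2\qquad\text{for all }x\in\mathbb{R}^N .
\end{equation}
Summing over coordinates extends \eqref{eq:lambda} to vector-valued $x_i$.

Jensen's inequality gives $\lambda\le1$, and a deterministic cohort has $\lambda=0$. If $|S|=M$ and the inclusions are pairwise nonpositively correlated, then $\lambda\le2/M$, however skewed the $p_i$ are. Indeed, the covariance matrix of $\omega$ is then a graph Laplacian. It is therefore dominated by twice its diagonal, and $\operatorname{Var}(\omega_i)\le p_i/M$.

\subsection{The Mean--CVaR Problem}

Client $i$ draws samples $\xi$ from a finitely supported law $\mathcal{Q}_i$, such as the mini-batch law of~\cite{FedeRage}. Let $\mathcal{Q}:=\sum_ip_i\mathcal{Q}_i$, let $\mathcal{C}\subset\mathbb{R}^{d'}$ be convex and compact, and let $f(\theta;\xi)$ be the loss. Fix $\alpha\in(0,1]$ and $\gamma\in[0,1]$. For $u=(\theta,\beta)\in\mathcal{U}:=\mathcal{C}\times\mathbb{R}$, define
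\[
\phi(u;\xi):=(1-\gamma)f(\theta;\xi)+\gamma\Big[\beta+\tfrac1\alpha\big(f(\theta;\xi)-\beta\big)_+\Big],\qquad
\Phi_i:=\E_{\mathcal{Q}_i}\phi(\cdot\,;\xi),\qquad \Phi:=\sum_ip_i\Phi_i .
\]
The function $\Phi$ is denoted $f_{\alpha,\gamma}$ in~\cite{FedeRage}. By the variational formula for CVaR~\cite{RU}, the objective to be minimized is
\[
F(\theta):=(1-\gamma)\E_{\mathcal{Q}}f(\theta;\xi)+\gamma\operatorname{CVaR}^\alpha_{\mathcal{Q}}[f(\theta;\xi)]=\min_{\beta\in\mathbb{R}}\Phi(\theta,\beta).
\]
As in~\cite{FedeRage}, a compact interval $\mathcal{B}$ is given, and $u^*=(\theta^*,\beta^*)$ minimizes $\Phi$ over $\mathcal{C}\times\mathcal{B}$. We bound $\Phi(\hat u)-\Phi(u^*)$ for an output $\hat u=(\hat\theta,\hat\beta)\in\mathcal{U}$. The auxiliary threshold $\hat\beta$ is allowed to leave $\mathcal{B}$. When $\mathcal{B}$ contains an optimal threshold, as it is meant to in~\cite{FedeRage},
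\[
F(\hat\theta)-\min_{\mathcal{C}}F\le\Phi(\hat u)-\Phi(u^*).
\]
Our upper bounds concern the right side and our lower bound concerns the left side.

\noindent\textbf{Units.} With $G$ the subgradient bound of Assumption~\ref{as:moment} below, let $D>0$ satisfy
\begin{equation}\label{eq:D}
D^2\ge\operatorname{diam}(\mathcal{C})^2+\operatorname{diam}(\mathcal{B})^2/G^2 .
\end{equation}
In all algorithms, lemmata and proofs, losses and thresholds are divided by $G$. Thus $G=1$ and $\operatorname{diam}(\mathcal{C}\times\mathcal{B})\le D$. The theorems report errors in the original units.

\section{Proposed Approach: \textsc{FedMargin}}\label{sec:approach}

\subsection{Raising the Threshold}

Let $\e:=(0,1)$ be the unit vector in the direction of $\beta$. We have $\phi=\max_{w\in\{1-\gamma,\kappa\}}[wf+(1-w)\beta]$. For convex losses, $\phi(\cdot\,;\xi)$ is therefore convex, with subgradient
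\begin{equation}\label{eq:g}
g(u;\xi):=\big(w\nabla f(\theta;\xi),\,1-w\big),\qquad w:=1-\gamma+\tfrac\gamma\alpha\mathbf{1}\{f(\theta;\xi)\ge\beta\}.
\end{equation}
Measuring distances to $u^*+s\e$ instead of $u^*$ adds $s\ip{g}{\e}=s(1-w)$ to the usual one-step error bound. This term is negative on tail samples, where $g$ is large. Put
\[
c:=2(\kappa-\gamma)\in[0,2\kappa].
\]
Algorithm~\ref{alg:plain} is \textsc{FedeRage} with its threshold interval raised by a margin proportional to $c$.

\begin{algorithm}[h]
\caption{\textsc{FedeRage} with a margin}\label{alg:plain}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\mu>0$; $\mathcal{W}=\mathcal{C}\times(\mathcal{B}+2\mu c)$; any $u^1\in\mathcal{W}$.
\For{$t=1,\dots,T$}
\State Each client sets $z_0=u^t$ and $z_{l+1}=\Pi_{\mathcal{W}}\big(z_l-\frac\mu Hg(z_l;\xi_l)\big)$ for $l=0,\dots,H-1$, with fresh samples $\xi_l$.
\State The server sets $u^{t+1}$ to the plain average of the points $z_H$ received from $S^t$.
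\EndFor
\State \textbf{Return:} $\hat u=\frac1T\sum_{t=1}^Tu^t+\mu c\,\e$.
\end{algorithmic}
\end{algorithm}

\subsection{The Client Message}

\textsc{FedMargin} treats the mean and the CVaR separately, because local steps help the latter only when a round contains about $1/\alpha$ samples or more. For $j\in\{0,1\}$, let $\phi^j$, $\Phi_i^j$ and $g^j$ denote $\phi$, $\Phi_i$ and $g$ with $\gamma$ replaced by $j$. Set
\[
(\gamma_0,\alpha_0):=(1-\gamma,1),\qquad(\gamma_1,\alpha_1):=(\gamma,\alpha),\qquad c_j:=2(1/\alpha_j-1),
\]
so that $\phi=\gamma_0\phi^0+\gamma_1\phi^1$. Let $J:=\lceil T/2\rceil$, $n:=\lceil H/2\rceil$ and $A_t:=t(t+1)/2$, and define
\begin{equation}\label{eq:params}
\begin{gathered}
k_j:=\max\{1,\alpha_jn\},\qquad b_j:=\sqrt{\frac1{\alpha_j}\Big(\frac1{J^2}+\frac1{Jk_j}\Big)},\qquad \mu_j:=\frac{D}{J^2b_j},\\
b:=\sum_j\gamma_jb_j,\qquad K:=\sum_j\frac{\gamma_j}{\mu_j}=\frac{J^2b}{D},\qquad s:=\frac{2Jc_1\mu_1}{k_1}.
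\end{gathered}
\end{equation}
Given a broadcast point $y\in\mathcal{U}$, client $i$ computes a direction $d_i^j$ for each $j$ from $n$ independent samples, in one of two modes.
\begin{itemize}
\item \emph{Batch mode} ($\alpha_jn<1$). Set $d_i^j:=\frac1n\sum_{l=1}^ng^j(y;\xi_l)$.
\item \emph{Local mode} ($\alpha_jn\ge1$). Start at $z_1=y$ and, for $l=1,\dots,n$, compute
\begin{equation}\label{eq:local}
g_l=g^j(z_l;\xi_l),\qquad \hat g_l=\frac1{A_l}\sum_{m\le l}m\,g_m,\qquad z_{l+1}=\Pi_{\mathcal{U}}(y-\mu_j\hat g_l).
\end{equation}
Then set $d_i^j:=(y-z_{n+1})/\mu_j$.
\end{itemize}
Both computations begin at $y$ and share their first sample, so together they use $2n-1\le H$ samples. The client sends the single vector $\gamma_0d_i^0+\gamma_1d_i^1\in\mathbb{R}^{d'+1}$ and keeps no state. A \emph{round at $y$} returns the plain average of these vectors over the cohort.

\subsection{The Server Update}

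Algorithm~\ref{alg:main} runs two rounds at each point. The first drives an accelerated step. The difference between the two measures the noise, so the server needs neither $\lambda$ nor $M$. The last vector $\tilde d_J$ does not affect the output and is used only in the analysis. Hence $2J-1\le T$ rounds suffice.

\begin{algorithm}[h]
\caption{\textsc{FedMargin}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialize:} parameters \eqref{eq:params}; $\mathcal{V}=\mathcal{C}\times(\mathcal{B}+[s,s+D])$; any $x_0=v_0\in\mathcal{V}$; $\Gamma_0=8K$.
\For{$t=1,\dots,J$}
\State $y_t=(A_{t-1}x_{t-1}+tv_{t-1})/A_t$.
\State Run two rounds at $y_t$ and call the results $d_t$ and $\tilde d_t$.
\State $v_t=\Pi_{\mathcal{V}}(v_{t-1}-t\,d_t/\Gamma_{t-1})$ and $x_t=(A_{t-1}x_{t-1}+tv_t)/A_t$.
\State $\Gamma_t=\big(\Gamma_{t-1}^2+t^2\|d_t-\tilde d_t\|^2/(4D^2)\big)^{1/2}$.
\EndFor
\State \textbf{Return:} $\hat u=x_J+\frac12\mu_1c_1\e$.
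\end{algorithmic}
\end{algorithm}

\section{Convergence for Convex Losses}\label{sec:conv}

We first establish the cancellation and then apply it to the two algorithms in turn. The assumptions are those of~\cite{FedeRage}, and $\nabla f$ denotes a fixed measurable selection of subgradients.

\begin{assumption}[\textbf{Convexity}]\label{as:convex}
Every $f(\cdot\,;\xi)$ is finite and convex on a neighborhood of $\mathcal{C}$.
\end{assumption}

\begin{assumption}[\textbf{Bounded Second Moment}]\label{as:moment}
For all $i\in[N]$ and $\theta\in\mathcal{C}$, $\E_{\mathcal{Q}_i}\|\nabla f(\theta;\xi)\|^2\le G^2$.
\end{assumption}

We call the losses \emph{Lipschitz} if $\|\nabla f(\theta;\xi)\|\le G$ for all $\theta\in\mathcal{C}$ and all $\xi$. Set $\sigma:=\kappa$ in general. For Lipschitz losses we may take $\sigma:=0$.

\subsection{Preliminary Lemmata}

Write $\bar g_i(u):=\E_{\mathcal{Q}_i}g(u;\xi)$, which is a subgradient of $\Phi_i$ at $u$. Define the \emph{affine} function
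\[
V(g):=2\chi-c\ip{g}{\e}.
\]

\begin{lemma}[\textbf{Affine Second-Moment Bound}]\label{lem:affine}
For all $i\in[N]$ and $u\in\mathcal{U}$,
\[
\|\bar g_i(u)\|^2\le V(\bar g_i(u)),\qquad \E_{\mathcal{Q}_i}\|g(u;\xi)\|^2\le\sigma^2+V(\bar g_i(u)).
\]
\end{lemma}
\begin{proof}
The weight satisfies $(w-1+\gamma)(w-\kappa)=0$. Since $\chi=1-\gamma+\gamma\kappa$, this rearranges to
\[
w^2+(1-w)^2=2\chi-1-c(1-w).
\]
Taking expectations gives $\E w^2+\E(1-w)^2\le V(\bar g_i(u))$. By Cauchy--Schwarz and Assumption~\ref{as:moment}, $\|\E[w\nabla f]\|^2\le\E w^2$. Also $(\E[1-w])^2\le\E(1-w)^2$, and the first claim follows. For the second, $\E[w^2\|\nabla f\|^2]$ is at most $\kappa^2$ in general, and at most $\E w^2$ for Lipschitz losses.
\end{proof}

The next lemma takes the place of a Lipschitz bound on $\Phi_i$, whose constant would be of order $\kappa$.

\begin{lemma}[\textbf{A Margin Absorbs Displacement}]\label{lem:margin}
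For all $i\in[N]$, $u,z\in\mathcal{U}$ and $\mu>0$,
\[
\Phi_i\big(u+\tfrac12\mu c\,\e\big)\le\Phi_i(z)+\frac{\|z-u\|^2}{2\mu}+\mu\chi .
\]
\end{lemma}
\begin{proof}
Let $u'=u+\frac12\mu c\,\e$ and $g=\bar g_i(u')$. Convexity and Young's inequality give
\[
\Phi_i(u')-\Phi_i(z)\le\ip{g}{u-z}+\frac{\mu c}2\ip{g}{\e}\le\frac{\|z-u\|^2}{2\mu}+\frac\mu2\big(\|g\|^2+c\ip{g}{\e}\big).
\]
The last bracket is at most $2\chi$ by Lemma~\ref{lem:affine}.
\end{proof}

Both lemmata apply to component $j$, with $\chi=\kappa=1/\alpha_j$ and $c=c_j$. For $j=0$ the value of $c$ is immaterial, because $\phi^0$ does not depend on $\beta$. Define
\[
V_j(g):=\frac2{\alpha_j}-c_j\ip{g}{\e},\qquad U_j(g):=2V_j(g)+\frac{32}{\alpha_j}=\frac{36}{\alpha_j}-2c_j\ip{g}{\e},
\]
and the Moreau envelopes
\[
\psi_i^j(x):=\min_{z\in\mathcal{U}}\Big\{\Phi_i^j(z)+\frac{\|z-x\|^2}{2\mu_j}\Big\},\qquad \Psi:=\sum_{i,j}p_i\gamma_j\psi_i^j .
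\]
By \eqref{eq:params}, $\mu_j/\alpha_j\le Db_j$. Lemma~\ref{lem:margin} therefore gives
\begin{equation}\label{eq:sandwich}
\Phi\big(x+\tfrac12\mu_1c_1\e\big)-Db\le\Psi(x)\le\Phi(x)\qquad\text{for all }x\in\mathcal{U}.
\end{equation}

We now show that $d_i^j$ is an inexact gradient of $\psi_i^j$, with an error bound that is affine in its mean.

\begin{lemma}[\textbf{Local Model}]\label{lem:local}
Fix $i$, $j$ and $y\in\mathcal{U}$. Let $d=d_i^j$ be computed at $y$, and let $\bar d=\E d$. There is an affine function $\ell$ with gradient $\bar d$ such that, for all $x\in\mathcal{U}$,
\begin{equation}\label{eq:model}
\ell(x)\le\psi_i^j(x)\le\ell(x)+\frac{\|x-y\|^2}{\mu_j}+\frac{\mu_j}{k_j}U_j(\bar d).
\end{equation}
Moreover, $\|\bar d\|^2\le U_j(\bar d)$ and $\E\|d-\bar d\|^2\le32/(\alpha_j^2n)$.
\end{lemma}
\begin{proof}
We drop the indices $i,j$ and write $a=\alpha_j$. Since $w\le1/a$ and $|1-w|\le1/a$, every stochastic subgradient has conditional second moment at most $2/a^2$.

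\emph{(i) Batch mode.} Here $k=1$ and $\bar d=\bar g(y)$. Lemma~\ref{lem:affine} gives $\|\bar d\|^2\le V(\bar d)\le U(\bar d)$, and the variance is at most $2/(a^2n)$. Take
\[
\ell(x)=\Phi(y)+\ip{\bar d}{x-y}-\tfrac\mu2\|\bar d\|^2 .
\]
Inserting $\Phi(z)\ge\Phi(y)+\ip{\bar d}{z-y}$ in the definition of $\psi$ gives $\psi\ge\ell$. Choosing $z=y$ there gives
\[
\psi(x)-\ell(x)\le\frac{\|x-y-\mu\bar d\|^2}{2\mu}\le\frac{\|x-y\|^2}\mu+\mu\|\bar d\|^2 .
\]
This proves the lemma in batch mode. In the rest of the proof we are in local mode, so $k=an\ge1$.

\emph{(ii) The norm of $\bar d$.} Nonexpansiveness of the projection gives $\|z_{l+1}-y\|\le\mu\|\hat g_l\|$, and in particular $\|d\|\le\|\hat g_n\|$. The projection onto $\mathcal{U}$ does not change $\beta$, so $\ip{d}{\e}=\ip{\hat g_n}{\e}$. Since $V$ is affine and depends only on that coordinate,
\[
V(\bar d)=\sum_l\frac l{A_n}\E V(\bar g(z_l))\ge\sum_l\frac l{A_n}\E\|\bar g(z_l)\|^2\ge0 .
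\]
Split $\hat g_n$ into $\sum_l(l/A_n)\bar g(z_l)$ and a sum of martingale differences. Using $\sum_l(l/A_n)^2\le2/n$, we obtain
\[
\|\bar d\|^2\le\E\|\hat g_n\|^2\le2V(\bar d)+\frac8{a^2n}\le U(\bar d),\qquad\text{and also}\qquad U(\bar d)\ge\frac{32}a .
\]

\emph{(iii) The local gap.} Define
\[
q_l(z)=\phi(z_l;\xi_l)+\ip{g_l}{z-z_l}+\frac{\|z-y\|^2}{2\mu},\qquad Q_l=\sum_{m\le l}m\,q_m,\qquad Q_0=0 .
\]
By \eqref{eq:local}, $z_{l+1}$ minimizes $Q_l$ over $\mathcal{U}$. Strong convexity gives
\begin{equation}\label{eq:sc}
Q_l(z)\ge Q_l(z_{l+1})+\frac{A_l}{2\mu}\|z-z_{l+1}\|^2\qquad(z\in\mathcal{U},\ l\ge0).
\end{equation}
Apply \eqref{eq:sc} with index $l-1$, add the exact expansion of $l\,q_l$ around $z_l$, and minimize. The result is
\[
Q_l(z_{l+1})\ge Q_{l-1}(z_l)+l\,q_l(z_l)-\frac{\mu l^2}{2A_l}\Big\|g_l+\frac{z_l-y}\mu\Big\|^2 .
\]
Here $l^2\le2A_l$. Both vectors inside the norm have second moment at most $2/a^2$, so the squared norm has mean at most $8/a^2$. Also, $\E q_l(z_l)=\E[\Phi(z_l)+\|z_l-y\|^2/(2\mu)]\ge\psi(y)$. Summing over $l$ yields
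\begin{equation}\label{eq:gap}
\bar q:=\frac{\E Q_n(z_{n+1})}{A_n}\ge\psi(y)-\varepsilon,\qquad \varepsilon:=\frac{16\mu}{a^2n}.
\end{equation}

\emph{(iv) The model.} For deterministic $z\in\mathcal{U}$, convexity gives $\E q_l(z)\le\Phi(z)+\|z-y\|^2/(2\mu)$. Combining this with \eqref{eq:sc} and $z_{n+1}=y-\mu d$,
\begin{equation}\label{eq:cert}
\Phi(z)+\frac{\|z-y\|^2}{2\mu}\ge\bar q+\frac{\E\|z-y+\mu d\|^2}{2\mu}.
\end{equation}
By Jensen's inequality, $\Phi(z)\ge\bar q+\ip{\bar d}{z-y}+\frac\mu2\|\bar d\|^2$. Adding $\|z-x\|^2/(2\mu)$ and minimizing over $z$ gives
\[
\psi(x)\ge\ell(x):=\bar q+\ip{\bar d}{x-y}.
\]
Let $z^\circ$ attain $\psi(y)$ and put $d^\circ=(y-z^\circ)/\mu$. Taking $z=z^\circ$ in \eqref{eq:cert} and using \eqref{eq:gap} gives $\E\|d-d^\circ\|^2\le2\varepsilon/\mu=32/(a^2n)$. This bounds both the variance of $d$ and $\|\bar d-d^\circ\|^2$. Finally, using $z^\circ$ in the definition of $\psi(x)$,
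\[
\psi(x)\le\psi(y)+\ip{d^\circ}{x-y}+\frac{\|x-y\|^2}{2\mu}
\le\ell(x)+\varepsilon+\frac\mu2\|d^\circ-\bar d\|^2+\frac{\|x-y\|^2}\mu .
\]
The two middle terms total at most $2\varepsilon=32\mu/(ak)\le(\mu/k)U(\bar d)$, which proves \eqref{eq:model}.
\end{proof}

\subsection{Client Availability and the Global Update}

Affine bounds keep their form when averaged with the unknown weights $p_i$. Define
\[
\nu^2:=\frac1J\sum_j\gamma_j^2\Big(\frac\lambda{\alpha_j}+\frac1{\alpha_j^2Mn}\Big).
\]

\begin{lemma}[\textbf{Global Model}]\label{lem:global}
Let $d$ be the result of a round at $y\in\mathcal{U}$, and let $\bar d=\E d$. There are an affine function $\ell$ with gradient $\bar d$ and a number $\delta\ge0$ such that
\begin{gather}
\ell(x)\le\Psi(x)\le\ell(x)+K\|x-y\|^2+\delta\qquad(x\in\mathcal{U}),\label{eq:G1}\\
J\delta\le36Db-s\ip{\bar d}{\e},\label{eq:G2}\\
\E\|d-\bar d\|^2\le72J\nu^2-4\gamma\lambda c_1\ip{\bar d}{\e}.\label{eq:G3}
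\end{gather}
\end{lemma}
\begin{proof}
Put $d^j=\sum_i\omega_id_i^j$ and $\bar d_i^j=\E d_i^j$. The cohort is independent of the samples, so $\bar d^j:=\E d^j=\sum_ip_i\bar d_i^j$. Component $0$ has no $\beta$-coordinate, so $\ip{\bar d}{\e}=\gamma\ip{\bar d^1}{\e}$.

Summing \eqref{eq:model} with weights $p_i\gamma_j$ gives \eqref{eq:G1}, with $\delta=\sum_j\gamma_j(\mu_j/k_j)U_j(\bar d^j)\ge0$. By \eqref{eq:params}, $J\mu_j/(\alpha_jk_j)\le Db_j$. Together with the definition of $s$, this gives \eqref{eq:G2}.

For the variance, write
\[
d^j-\bar d^j=\sum_i\omega_i(d_i^j-\bar d_i^j)+\sum_i(\omega_i-p_i)\bar d_i^j .
\]
Given the cohort, the terms of the first sum are independent and centered. Since $\E\sum_i\omega_i^2=1/M$, Lemma~\ref{lem:local} and \eqref{eq:lambda} imply
\[
\E\|d^j-\bar d^j\|^2\le\frac{32}{\alpha_j^2Mn}+\lambda\sum_ip_i\|\bar d_i^j\|^2\le\frac{32}{\alpha_j^2Mn}+\lambda U_j(\bar d^j).
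\]
Now $\E\|d-\bar d\|^2\le2\sum_j\gamma_j^2\E\|d^j-\bar d^j\|^2$ yields \eqref{eq:G3}.
\end{proof}

\subsection{The Case of \textsc{FedeRage}}

\begin{theorem}[\textbf{Sharp Rate for \textsc{FedeRage}}]\label{thm:plain}
Under Assumptions~\ref{as:convex} and~\ref{as:moment} and for every law $\mathcal{R}$, Algorithm~\ref{alg:plain} with $\mu=D/\sqrt{T(12\chi+2\sigma^2/H)}$ satisfies
\[
\boxed{\;\E\Phi(\hat u)-\Phi(u^*)\le GD\sqrt{\frac{12\chi}T+\frac{2\sigma^2}{HT}}\;}
\]
where $\sigma=\kappa$ in general and $\sigma=0$ for Lipschitz losses.
\end{theorem}
\begin{proof}
Let $v=u^*+2\mu c\,\e\in\mathcal{W}$. Fix a round and a client $i$, and condition on the broadcast point $u=u^t$. Write $\bar g_l=\bar g_i(z_l)$ and $\bar V=\frac1H\sum_{l<H}\E V(\bar g_l)\ge0$.

\emph{(i) Progress.} By convexity and the definition of $V$,
\[
\ip{\bar g_l}{z_l-v}\ge\Phi_i(z_l)-\Phi_i(u^*)+2\mu\big(V(\bar g_l)-2\chi\big).
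\]
Expand $\|z_{l+1}-v\|^2$, use nonexpansiveness and Lemma~\ref{lem:affine}, and sum over $l$. This gives
\begin{equation}\label{eq:progress}
\frac1H\sum_{l<H}\E\Phi_i(z_l)-\Phi_i(u^*)\le\frac{\|u-v\|^2-\E\|z_H-v\|^2}{2\mu}+4\mu\chi-2\mu\bar V+\frac\mu{2H}(\sigma^2+\bar V).
\end{equation}

\emph{(ii) Drift.} Let $\Delta=\max_{l\le H}\E\|z_l-u\|^2$. The same expansion around $u\in\mathcal{W}$, followed by Cauchy--Schwarz and Lemma~\ref{lem:affine}, gives
\[
\Delta\le2\mu\sqrt{\bar V\Delta}+\frac{\mu^2}H(\sigma^2+\bar V)\le\frac\Delta2+3\mu^2\bar V+\frac{\mu^2\sigma^2}H .
\]
Hence $\Delta\le6\mu^2\bar V+2\mu^2\sigma^2/H$. Lemma~\ref{lem:margin} with parameter $2\mu$ now yields
\begin{equation}\label{eq:drift}
\Phi_i(u+\mu c\,\e)\le\frac1H\sum_{l<H}\E\Phi_i(z_l)+\frac32\mu\bar V+\frac{\mu\sigma^2}{2H}+2\mu\chi .
\end{equation}

\emph{(iii) Cancellation.} Add \eqref{eq:progress} and \eqref{eq:drift}. The coefficient of $\mu\bar V$ is $-2+\frac1{2H}+\frac32\le0$, so
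\[
\Phi_i(u+\mu c\,\e)-\Phi_i(u^*)\le\frac{\|u-v\|^2-\E\|z_{i,H}-v\|^2}{2\mu}+\mu\Big(6\chi+\frac{\sigma^2}H\Big),
\]
where $z_{i,H}$ is the last iterate of client $i$. As in~\cite{FedeRage}, Jensen's inequality and the independence of the cohort give $\E\|u^{t+1}-v\|^2\le\sum_ip_i\E\|z_{i,H}-v\|^2$. Average with weights $p_i$, telescope over $t$, and use convexity of $\Phi$. The error is at most $D^2/(2\mu T)+\mu(6\chi+\sigma^2/H)$, which equals the stated bound.
\end{proof}

\begin{remark}
If $\mathcal{B}$ already contains $\beta^*+2\mu c$, the proof works with $\mathcal{W}=\mathcal{C}\times\mathcal{B}$, that is, for the unmodified iteration of~\cite{FedeRage}. Since $\alpha\kappa^2\le\chi$, the room required above $\beta^*$ is at most $2GD/\sqrt{\alpha T}$ in the original units. For $N=H=\gamma=1$ and Lipschitz losses, the theorem shows that the plain subgradient method attains the complexity $\alpha^{-1}\epsilon^{-2}$ of~\cite{Levy} without logarithmic factors.
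\end{remark}

\subsection{Extension to \textsc{FedMargin}}

\begin{theorem}[\textbf{Convergence of \textsc{FedMargin}}]\label{thm:main}
Under Assumptions~\ref{as:convex} and~\ref{as:moment}, for all $T,H\ge1$ and every law $\mathcal{R}$, Algorithm~\ref{alg:main} satisfies
\[
\boxed{\;\E\Phi(\hat u)-\Phi(u^*)\le600\,GD\Big(\mathcal{E}+\frac{\gamma\lambda}{\alpha T}\Big)\;}
\]
with $\mathcal{E}$ as in \eqref{eq:rate}. In particular, the error is at most $1200\,GD\,\mathcal{E}$ if $\alpha T\ge\lambda$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:global} at $y_t$, conditionally on the past, and call the resulting objects $\bar d_t$, $\ell_t$ and $\delta_t$. Define the deterministic quantities
\[
Z:=\frac1{A_J}\sum_{t=1}^Jt\,\E\ip{\bar d_t}{\e},\qquad Z_-:=\max\{-Z,0\},\qquad s':=D\,\mathbf{1}\{Z<0\}.
\]
Our comparator is $v:=u^*+(s+s')\e\in\mathcal{V}$. The margin $s$ will cancel the model errors, and $s'$ will control the participation noise. Note that $\operatorname{diam}\mathcal{V}\le2D$. Write $\rho_t=\|v_t-v_{t-1}\|$ and $\Delta_t=t\|d_t-\tilde d_t\|$.

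\emph{(i) One step.} We have $x_t-y_t=t(v_t-v_{t-1})/A_t$ and $t^2\le2A_t$. Apply the upper bound of \eqref{eq:G1} at $x_t$, and its lower bound at $x_{t-1}$ and $u^*$:
\begin{equation}\label{eq:step}
A_t\Psi(x_t)\le A_{t-1}\Psi(x_{t-1})+t\Psi(u^*)+t\ip{\bar d_t}{v_t-v}+t(s+s')\ip{\bar d_t}{\e}+2K\rho_t^2+A_t\delta_t .
\end{equation}
Given the past, $d_t$ and $\tilde d_t$ are independent with mean $\bar d_t$, and $v_t$ does not depend on $\tilde d_t$. Therefore
\[
\E\ip{\bar d_t}{v_t-v}=\E\ip{\tilde d_t}{v_t-v}=\E\big[\ip{d_t}{v_t-v}+\ip{\tilde d_t-d_t}{v_t-v_{t-1}}\big].
\]
The optimality condition of the projection gives
\[
t\ip{d_t}{v_t-v}\le\tfrac12\Gamma_{t-1}\big(\|v_{t-1}-v\|^2-\|v_t-v\|^2-\rho_t^2\big).
\]
Since $2K\le\Gamma_{t-1}/4$, the mean of $t\ip{\bar d_t}{v_t-v}+2K\rho_t^2$ is at most the mean of
\begin{equation}\label{eq:rem}
\tfrac12\Gamma_{t-1}\big(\|v_{t-1}-v\|^2-\|v_t-v\|^2\big)+\big(\Delta_t\rho_t-\tfrac14\Gamma_{t-1}\rho_t^2\big).
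\end{equation}

\emph{(ii) Summation.} As $\Gamma_t$ is nondecreasing, the first part of \eqref{eq:rem} sums to at most $2D^2\Gamma_J$. For the second part, $\rho_t\le2D$ and $\Delta_t^2=4D^2(\Gamma_t^2-\Gamma_{t-1}^2)$ give
\[
\Delta_t\rho_t-\tfrac14\Gamma_{t-1}\rho_t^2\le\frac{\Delta_t^2}{\Gamma_t}+D^2(\Gamma_t-\Gamma_{t-1})\le9D^2(\Gamma_t-\Gamma_{t-1}).
\]
Thus \eqref{eq:rem} sums to at most $12D^2\Gamma_J$. Next, $A_t\le Jt$, $\delta_t\ge0$ and \eqref{eq:G2} imply $\sum_tA_t\E\delta_t\le A_J(36Db-sZ)$. Sum \eqref{eq:step} over $t$ and take expectations. The two terms in $sZ$ cancel and $s'Z=-DZ_-$, so
\begin{equation}\label{eq:summed}
\E\Psi(x_J)-\Psi(u^*)\le\frac{12D^2\,\E\Gamma_J}{A_J}+36Db-DZ_- .
\end{equation}

\emph{(iii) Noise.} By \eqref{eq:G3} and $0\le c_1\le2/\alpha$,
\[
\sum_t\E\Delta_t^2\le2J\sum_tt\,\E\|d_t-\bar d_t\|^2\le2J^2A_J\big(72\nu^2+\zeta Z_-\big),\qquad \zeta:=\frac{8\gamma\lambda}{\alpha J}.
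\]
Jensen's inequality gives $\E\Gamma_J\le8K+(\sum_t\E\Delta_t^2)^{1/2}/(2D)$. Using $A_J\ge J^2/2$ and $K=J^2b/D$, we get
\[
\frac{12D^2\,\E\Gamma_J}{A_J}\le192Db+12D\sqrt{72\nu^2+\zeta Z_-}\le192Db+102D\nu+36D\zeta+DZ_- .
\]
The term $DZ_-$ cancels in \eqref{eq:summed}. With \eqref{eq:sandwich}, this leaves
\[
\E\Phi(\hat u)-\Phi(u^*)\le D\Big(229\,b+102\,\nu+\frac{288\gamma\lambda}{\alpha J}\Big).
\]

\emph{(iv) Constants.} We have $J\ge T/2$, $n\ge H/2$ and $k_j\ge(1+\alpha_jH)/3$. Hence
\[
b\le\sum_j\frac{\gamma_j}{\sqrt{\alpha_j}}\Big(\frac2T+\frac{\sqrt6}{\sqrt{T(1+\alpha_jH)}}\Big),\qquad
\nu\le\sum_j\frac{\gamma_j}{\sqrt{\alpha_j}}\Big(\sqrt{\frac{2\lambda}T}+\frac2{\sqrt{\alpha_jMHT}}\Big),
\]
and the first claim follows. If $\alpha T\ge\lambda$, then $\lambda/(\alpha T)\le\sqrt{\lambda/(\alpha T)}\le r(\alpha)$, which gives the second.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

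A \emph{federated algorithm} is any randomized protocol of the following form, defined for all $N$ and $d'$. In each of $T$ rounds the server broadcasts an arbitrary message. Each client then makes $H$ sequential calls. In a call, it chooses $\theta\in\mathcal{C}$ and observes $f(\theta;\xi)$ and $\nabla f(\theta;\xi)$ for a fresh $\xi\sim\mathcal{Q}_i$. The clients in $S^t$ deliver arbitrary messages, together with their identities. At the end the server outputs $\hat\theta\in\mathcal{C}$. All parties may keep unlimited state and know all numerical parameters, but they are not given $\mathcal{R}$, the $\mathcal{Q}_i$ or the losses.

Let $\underline r(\alpha)$ be $r(\alpha)$ with $1+\alpha H$ replaced by $1+\log M+\alpha H$.

\begin{theorem}[\textbf{Minimax Lower Bound}]\label{thm:lower}
There is a universal constant $c_*>0$ with the following property. Let $M,H,T$ be positive integers with $\alpha MHT\ge1$. Suppose that $\min\{1,16/M^2\}\le\lambda\le1$, or that $\lambda=0$ and $M\ge2$. For every federated algorithm there is an instance that satisfies Assumptions~\ref{as:convex} and~\ref{as:moment} and \eqref{eq:D}, has cohorts of size exactly $M$, dispersion at most $\lambda$ and an optimal threshold in $\mathcal{B}$, and on which
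\[
\boxed{\;\E F(\hat\theta)-\min_{\mathcal{C}}F\ge c_*\,GD\big[(1-\gamma)\,r(1)+\gamma\,\underline r(\alpha)\big].\;}
\]
If $\lambda=1$ and $\alpha T\ge1$, there is also such an instance with Lipschitz losses on which the error is at least $c_*GD\sqrt{\chi/T}$.
\end{theorem}

The restriction on $\lambda$ is mild, because a law with cohorts of size $M$ has dispersion either $0$ or at least $1/(M(M+1))$. Indeed, if the cohort is not deterministic, some client has inclusion probability in $(0,M/(M+1)]$, and one tests \eqref{eq:lambda} on its indicator.

\begin{proof}
Let $R=D/4$, let $\mathcal{C}$ be the ball of radius $R$ about the origin, and let $\mathcal{B}=[0,3R]$. Then \eqref{eq:D} holds. The oracle returns the subgradient of least norm.

\emph{(i) Two embeddings.} At every client, a sample is \emph{marked} with probability $\pi$. A marked sample carries a convex $1$-Lipschitz function $h$ with values in $[0,3R]$ on $\mathcal{C}$. Let $\bar h$ be the mean of $h$ under $\mathcal{Q}$, given that the sample is marked. We define the loss in one of two ways.
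\begin{itemize}
\item \emph{Tail embedding:} $\pi=\alpha$. The loss is $h/\sqrt\alpha$ on marked samples and $0$ otherwise.
\item \emph{Body embedding,} for $\alpha<1/2$: $\pi=1-\alpha$. The loss is $h$ on marked samples and $3R$ otherwise.
\end{itemize}
Both satisfy the assumptions, and $\pi MHT\ge1$ in both. In each there is an event $E$ of probability $\alpha$ and a value $\beta^*\in\{0,3R\}$ such that, for all $\theta\in\mathcal{C}$, $f\ge\beta^*$ on $E$ and $f\le\beta^*$ off $E$. Now $\beta+\frac1\alpha\E(f-\beta)_+\ge\E[f\mid E]$ for every $\beta$, with equality at $\beta^*$. So $\beta^*$ is an optimal threshold, and
\[
F=\kappa\sqrt\alpha\;\bar h\quad\text{(tail)},\qquad F=(1-\gamma)(1-\alpha)\,\bar h+\text{const}\quad\text{(body)}.
\]
Put $L=\min\{H,\,1+\log M+\pi H\}$. We will show that, for each of the four quantities
\begin{equation}\label{eq:four}
\frac1{\sqrt{\pi MHT}},\qquad\sqrt{\frac\lambda T},\qquad\frac1{\sqrt{TL}},\qquad\frac1T,
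\end{equation}
some instance forces an expected error in $\bar h$ of at least a constant times $R$ times that quantity.

This implies the first claim. The sum of \eqref{eq:four} is at least $r(1)$ for every $\pi$, and at least $\sqrt\alpha\,\underline r(\alpha)$ for $\pi=\alpha$. Since $\kappa\alpha\ge\gamma$, the tail embedding gives the term $\gamma\underline r(\alpha)$. If $\alpha\ge1/2$, it also gives $(1-\gamma)r(1)$. If $\alpha<1/2$, the body embedding gives that term. Taking the worst of these instances loses only a constant factor.

\emph{(ii) Sampling.} We use the standard two-point argument with $d'=1$. Suppose that two instances have $\bar h(\theta)=R\pm\varepsilon\theta$, and that their transcripts have Kullback--Leibler divergence at most $1/3$. By Pinsker's inequality their total variation distance is below $1/2$. The average of the two errors is then
\[
\tfrac\varepsilon2\big(2R+\E_+\hat\theta-\E_-\hat\theta\big)\ge\varepsilon R/2 .
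\]
Two random signs with means $\pm\delta$, where $\delta\le1/3$, have divergence $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$.

Let $N=M$ identical clients always participate. A marked sample carries $h(\theta)=R+X\theta$, where $X$ is a sign with mean $\pm\delta$ and $\delta=1/(3\sqrt{\pi MHT})$. The $MHT$ samples have total divergence at most $3\pi\delta^2MHT=1/3$. The error is therefore at least $\delta R/2$ on one of the two instances.

\emph{(iii) Participation.} Assume $\lambda>0$. If $\lambda=1$, set $q=M$. Otherwise let $q$ be the largest integer that has the parity of $M$ and is at most $M\sqrt\lambda/2$. In that case $M\sqrt\lambda/2\ge2$, so $q\ge1$ and $3q\ge q+2>M\sqrt\lambda/2$. In both cases $M\sqrt\lambda/6\le q\le M$.

Split $N=M+q$ clients into two equal groups, which carry $h=R+\theta$ and $h=R-\theta$ respectively. In each round a sign with mean $\pm\delta$, where $\delta=1/(3\sqrt T)$, selects a group. A uniformly random set $I$ of $q$ members of that group is absent, and all other clients participate. Then $\mathbb{P}(i\in I)\le\min\{2/3,\,4q/(3M)\}$, so $p_i\ge1/(3M)$. Consequently
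\[
\operatorname{Var}\Big(\sum_i\omega_ix_i\Big)\le\frac1{M^2}\E\Big(\sum_{i\in I}x_i\Big)^2\le\frac q{M^2}\sum_i\mathbb{P}(i\in I)\,x_i^2\le\frac{4q^2}{M^2}\sum_ip_ix_i^2 .
\]
Since no dispersion exceeds $1$, the dispersion is at most $\lambda$ in both cases. The two instances have $\bar h=R\mp(q\delta/M)\theta$. They differ only in the law of the $T$ signs, whose divergence is at most $1/3$. The error is at least $Rq\delta/(2M)\ge R\sqrt{\lambda/T}/36$.

\emph{(iv) Local depth and communication.} Let $N=M$ clients always participate. Let $o_1,\dots,o_k$ be a uniformly random orthonormal system in $\mathbb{R}^{d'}$, and write
\[
x_l=\ip{o_l}{\theta}\ \ (1\le l\le k),\qquad x_0=R/\sqrt k,\qquad \tau=R/(4k^{3/2}).
\]
In the \emph{depth instance}, $k=\lceil4TL\rceil$ and every client carries
\[
h(\theta)=2R+\max_{1\le l\le k}(x_l-l\tau).
\]
In the \emph{communication instance}, $M\ge2$ and $k=T+1$. The clients form two groups, each containing at least a third of them, which carry
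\[
h_{\rm odd}=\frac1{\sqrt{2k}}\sum_{l\ \rm odd}(x_{l-1}-x_l-\tau)_+,\qquad
h_{\rm even}=\frac1{\sqrt{2k}}\sum_{l\ \rm even}(x_{l-1}-x_l-\tau)_+,
\]
with $1\le l\le k$. For $M=1$ this instance is not needed, because then $\lambda=1$ and step (iii) already gives $1/\sqrt T\ge1/T$.

All three functions are convex and $1$-Lipschitz. For the last two, the summands involve mutually orthogonal vectors of norm at most $\sqrt2$. These two functions vanish at $\theta^\circ=Rk^{-1/2}\sum_lo_l\in\mathcal{C}$. Hence all three take values in $[0,3R]$ on $\mathcal{C}$.

Call $\theta$ \emph{$m$-blind} if $|x_l|<\tau/2$ for all $l>m$. In a neighborhood of an $m$-blind point, the terms with $l\ge m+2$ can be deleted without changing the functions. Also, if $m<k$, an $m$-blind point has $|x_k|+k\tau\le3R/(8\sqrt k)$. Comparing with $-\theta^\circ$ and $\theta^\circ$ respectively, such a point satisfies
\begin{equation}\label{eq:blind}
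\bar h-\min_{\mathcal{C}}\bar h\ge\frac{5R}{8\sqrt k}\quad\text{(depth)},\qquad
\bar h-\min_{\mathcal{C}}\bar h\ge\frac{x_0-x_k-k\tau}{3\sqrt{2k}}\ge\frac R{7k}\quad\text{(communication)}.
\end{equation}

\emph{(v) The output is blind with constant probability.} Give every party a \emph{level}, initially $0$. In the depth instance, a client's level rises by one after each marked call. In the communication instance, it rises from $m$ to $m+1$ after a call if the client holds term $m+1$. At the end of each round, all levels are raised to the current maximum. Levels depend only on the marks. Let $m_T$ be the final level.

In the communication instance no client holds two consecutive terms, so $m_T\le T<k$. In the depth instance each round adds $\max_iB_i$, where the $B_i$ are $\mathrm{Binomial}(H,\pi)$. This maximum is at most $H$, and
\[
\E\max_iB_i\le\log\sum_i\E\exp(B_i)\le\log M+2\pi H .
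\]
Hence $\E m_T\le2TL$, and $m_T<k$ with probability at least $1/2$.

Condition on the algorithm's random bits and on marks for which $m_T<k$. Consider an auxiliary run in which a call made at level $m$ is answered after deleting the terms with $l\ge m+2$. By induction, everything known to a party at level $m$ in this run is a function of $o_1,\dots,o_m$. Given these vectors, each $o_l$ with $l>m$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, a point chosen at level $m$ fails to be $m$-blind with probability at most $4kR^2/(\tau^2(d'-k))$.

There are at most $MHT+1$ such points, counting the output. For $d'$ large enough, with probability at least $3/4$ each of them is blind at its own level. On that event the auxiliary and true runs coincide, by induction over the calls. So the true output satisfies \eqref{eq:blind} with probability at least $3/8$. Averaging over $o_1,\dots,o_k$ gives a fixed instance with the required expected error. Since $k\le5TL$ and $k\le2T$ respectively, this proves the last two bounds in \eqref{eq:four}.

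\emph{(vi) Lipschitz losses.} The instance of step (ii) has three types of sample: unmarked, and marked with $X=\pm1$. Take $\delta=1/(3\sqrt{\pi T})$, and omit the factor $1/\sqrt\alpha$ in the tail embedding. The losses are then Lipschitz, and the tail embedding has $F=\kappa\alpha\bar h$. Give each type to its own cohort of $M$ clients as a deterministic loss, and let the RAM select that cohort with the probability of the type. The mixture $\mathcal{Q}$ has the same form as in step (ii), but only $T$ types are drawn. The two-point argument gives an error in $\bar h$ of at least $R/(6\sqrt{\pi T})$. Combining the embeddings as in step (i), the error in $F$ is at least a constant times $D(1-\gamma+\gamma/\sqrt\alpha)/\sqrt T$. Finally, $1-\gamma+\gamma/\sqrt\alpha\ge\sqrt\chi$.
\end{proof}

Each client in these instances has at most three types of sample. For rational $\alpha$, with $\delta$ rounded down to a nearby rational, the $\mathcal{Q}_i$ are empirical laws of finite datasets with mini-batch size one.

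\begin{remark}[\textbf{The Price of Risk Aversion}]
Under the conditions of Theorem~\ref{thm:lower} and for $\alpha T\ge\lambda$, Theorems~\ref{thm:main} and~\ref{thm:lower} match up to a universal constant whenever $\alpha H\ge\log M$ or $\lambda=1$. Otherwise they differ by at most a further factor $\sqrt{1+\log M}$ in one term. Taking $M=\lambda=1$ shows that both rates of Theorem~\ref{thm:plain} are optimal for the worst participation law. It also shows that \eqref{eq:old} is tight when $M=H=1$.

By \eqref{eq:simple}, the factor $\kappa$ is paid on local computation, while communication and participation pay only $\sqrt\chi$. For the values $\gamma=0.25$ and $\alpha=0.01$ used as an illustration in~\cite{FedeRage}, $\kappa=25.75$ and $\sqrt\chi<2.7$. For pure CVaR and $\epsilon\le1$, bound \eqref{eq:old} requires order $(\alpha\epsilon)^{-2}$ rounds to reach error $\epsilon GD$, whatever the value of $H$. With enough local steps, \textsc{FedMargin} requires
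\[
\mathcal{O}\Big(\frac1{\sqrt\alpha\,\epsilon}+\frac\lambda{\alpha\epsilon^2}\Big)\ \text{rounds.}
\]
\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}

We have determined the dimension-free minimax rate of mean--CVaR federated learning under the assumptions of~\cite{FedeRage}, up to one logarithmic factor in one regime. The rate is attained with plain averages and without knowledge of the participation law. Both upper bounds follow from the affine second-moment bound of Lemma~\ref{lem:affine}.

\noindent\textbf{Future Directions---}Three questions remain.
\begin{itemize}
\item \emph{Very large cohorts.} When $\alpha H<\log M$, we do not know whether the upper or the lower bound on the local-depth term is the tight one.
\item \emph{Lipschitz losses with small dispersion.} Our bounds for Lipschitz losses match at $\lambda=1$. For small $\lambda$, the dependence on $\alpha$ may be milder than in \eqref{eq:rate}.
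\item \emph{Practical performance.} We have not optimized the constant of Theorem~\ref{thm:main} or tested \textsc{FedMargin} numerically.
\end{itemize}

\end{document}
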